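\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tN}{\widetilde N}
\newcommand{\tH}{\widetilde H}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hyp}[1]{$(\mathbf{H}_{#1})$}
\begin{document}

\title{Risk-Sensitive Optimality Conditions with Unbounded Costs:\\
Self-Improving Integrability for Coupled Forward-Backward Systems with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize $J^\theta(v)=\E e^{\theta\Theta(v)}$, $\theta>0$, for an
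$L^2$-well-posed fully coupled forward-backward system with jumps and a convex
control domain. Suppose that the coefficients are deterministic and Lipschitz,
that the noise has bounded oscillation in the state and dominated jumps with
all exponential moments, and that the cost is Lipschitz in the state and
quadratically coercive in the control. The forward drift and the running cost
may depend boundedly on the martingale integrands $(z,r)$ of the backward
equation. We prove that optimality alone forces
$J^{(1+\delta)\theta}(u)\le C J^\theta(u)^{1+\delta}$ for some $\delta>0$.
This gives the maximum principle with no exponential moment assumption on any
control in two cases: the control domain is bounded, or the diffusion depends
weakly on $(z,r)$ and the jump coefficient does not depend on $(z,r)$. Under
convexity the principle is also sufficient. The adjoint process need not be
square integrable. For general random Lipschitz coefficients and Lipschitz
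costs, we show that a local bound on $J^{2\theta}$ gives the maximum principle,
and that the factor $2$ cannot be lowered. A cash flow problem illustrates the
results.
\end{abstract}

\section{Introduction}

The stochastic maximum principle (SMP) describes an optimal control through a
Hamiltonian and an adjoint equation. Its general form for diffusions is due to
Peng \cite{Peng}. Systems with jumps are treated in \cite{TL,FOS,STW,RF}, and
fully coupled forward-backward stochastic differential equations (FBSDEs) in
\cite{Yong,HJX}. For the risk-sensitive criterion the principle goes back to
Whittle \cite{Whittle} and to Lim and Zhou \cite{LZ}. Djehiche, Tembine and
Tempone \cite{DTT} derived it for bounded costs from the logarithmic
transformation of El Karoui and Hamad\`ene \cite{EH}. Khallout and Chala
\cite{KC} carried this over to scalar fully coupled FBSDEs with jumps and a
convex control domain. Their proof also takes the costs to be bounded
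\cite[proof of Lemma 3.2]{KC}. This rules out a quadratic control cost on an
unbounded domain. It is compatible with the convexity in their sufficient
condition only when the initial and terminal costs are constant.

Later work went in two directions. Nonconvex control domains were studied by
Moon \cite{Moon} and by Lin and Shi, first with square-integrable adjoint
processes \cite{LS1}, then with jumps through quadratic-exponential backward
equations \cite{LS2}. In \cite{LS2} the noise coefficients do not depend on the
martingale integrands. Unbounded costs are the subject of two recent papers.
Delarue and Lavigne \cite{DL} consider linear dynamics in a robust mean-field
setting. Hu, Li and Wen \cite{HLW} consider decoupled Brownian systems with a
Lipschitz terminal cost. In their standing assumptions the diffusion is bounded
and independent of the state, which they relax for convex domains, and the
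drift and the generator are bounded in the control. All controls then have
exponential moments of every order.

The following problem shows what is left open. An insurer chooses an
unconstrained investment $v$, pays a quadratic cost for it, and is exposed to
claims. The criterion contains $\exp(\theta\int|v|^2dt)$, so it is infinite for
many square-integrable controls. An optimal control has one exponential moment,
of order exactly $\theta$. To differentiate the criterion, or to solve the
adjoint equation, one needs more. Assuming more is a hypothesis on the unknown
optimal control, and it cannot be read off the data.

Our purpose is to prove the missing integrability. The system is
\begin{equation}\label{EQ}
\left\{
\begin{aligned}
dx_t&=b(t,X_t,v_t)dt+\sigma(t,X_t,v_t)dW_t
 +\int_\Gamma\gamma(t,X_t,v_t)(\lambda)\tN(dt,d\lambda),\\
dy_t&=-g(t,X_t,v_t)dt+z_tdW_t+\int_\Gamma r_t(\lambda)\tN(dt,d\lambda),\\
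x_0&\ \text{given},\qquad y_T=h(x_T),
\end{aligned}\right.
\end{equation}
in any dimension, with $X=(x,y,z,r)$. The criterion is
\begin{equation}\label{J}
J^\theta(v)=\E e^{\theta\Theta(v)},\qquad
\Theta(v)=\int_0^Tf(t,X_t,v_t)dt+\Phi(x_T)+\Psi(y_0).
\end{equation}
The coefficients of \eqref{EQ} are Lipschitz and continuously differentiable,
the system is well posed in $L^2$, and the control domain $U$ is convex. The
first three results below also use the structural hypothesis \hyp4. It asks for
deterministic data, a diffusion of bounded oscillation in $X$, dominated jumps
with all exponential moments, bounded dependence of $b$ and $f$ on $(z,r)$, and
costs that are Lipschitz in $X$ and quadratically coercive in $v$.

\begin{enumerate}
\item For every $\theta>0$ there is $\delta>0$ such that every optimal control
satisfies $J^{(1+\delta)\theta}(u)\le CJ^\theta(u)^{1+\delta}$
(Theorem \ref{RH}).
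\item Every optimal control satisfies the SMP, with a unique adjoint process in
$L^j$ for some $j>1$, in each of two cases: $U$ is bounded; or $\gamma$ does not
depend on $(z,r)$ and $\sigma$ has a small Lipschitz constant in $(z,r)$. No
moment hypothesis is made. This is our main result (Theorem \ref{NOC}).
\item In these two cases the SMP is necessary and sufficient under convexity.
For affine dynamics, convex costs and closed $U$, an optimal control exists for
every $\theta>0$ (Section \ref{S4}).
\item Without \hyp4, the SMP holds under a second moment condition
(Theorem \ref{two}). This covers the bounded costs of \cite{KC}. For Lipschitz
costs the condition is a local bound on $J^{2\theta}$, and the SMP can fail if
$2$ is replaced by any smaller number (Proposition \ref{sharp}).
\end{enumerate}
To our knowledge the first two results are new even for a forward Brownian
equation with unbounded $U$. We do not treat nonconvex domains.

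The idea that a minimizer is more integrable than its energy requires comes
from Gehring \cite{Gehring} and Giaquinta and Giusti \cite{GG}. Cardaliaguet
\cite{Card} used it for deterministic optimal controls, and Dol\'eans-Dade and
Meyer \cite{DM} proved a Gehring lemma for martingales. Here the coupling is an
obstacle. A change of the control after a stopping time alters the state before
that time and on all other paths, so optimality cannot be conditioned. We
switch the control off when an auxiliary cost process first exceeds a level.
We then estimate the effect on the past in an exponential norm, and obtain an
unconditional inequality which is still strong enough for Gehring's argument.

Section \ref{S2} gives the setting. Sections \ref{S3} and \ref{S4} contain the
necessary and the sufficient conditions. Section \ref{S5} returns to the
insurer's problem, and Section \ref{S6} concludes.

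\section{Problem and settings}\label{S2}

We work on the canonical space of a $d$-dimensional Brownian motion $W$ and an
independent Poisson random measure $N$ on $(0,T]\times\Gamma$, with the
augmented natural filtration $(\mathcal F_t)$. Here $\Gamma$ is a Borel subset
of a Euclidean space, the intensity $m$ is $\sigma$-finite, and
$\tN=N-m(d\lambda)dt$. The set $U\subset\R^\ell$ is convex and contains $0$.
The initial state $x_0$ is deterministic, and $\theta>0$.

\begin{notation}
We write $\E_\tau$ for conditional expectation given $\mathcal F_\tau$,
$\|\cdot\|_j$ for the norm of $L^j(\PP)$, and $j'=j/(j-1)$. The state $X$ and
the coefficient $F=(b,\sigma,\gamma,g)$ take values in the Hilbert spaces
\begin{align*}
\mathbb H&=\R^{n_1}\times\R^{n_2}\times\R^{n_2\times d}\times L^2(m;\R^{n_2}),\\
\mathbb K&=\R^{n_1}\times\R^{n_1\times d}\times L^2(m;\R^{n_1})\times\R^{n_2}.
\end{align*}
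Inside integrals, c\`adl\`ag processes are evaluated at their left limits. Put
\[
\nn{X}_t^2=\sup_{t\le s\le T}(|x_s|^2+|y_s|^2)+\int_t^T(|z_s|^2+|r_s|^2)ds,
\qquad \nn X=\nn X_0 .
\]
A process \emph{has coefficients} $\hat F$ if it satisfies the two differential
equations in \eqref{EQ} with the process $\hat F$ in place of $F(t,X_t,v_t)$.
\emph{Continuously differentiable} means G\^ateaux differentiable, with the
derivative and its adjoint strongly continuous. This allows $\gamma$ to depend
on $r(\lambda)$ pointwise.
\end{notation}

\begin{definition}
The set $\mathcal U$ of admissible controls consists of the predictable
$U$-valued processes with $\E\int_0^T|v_t|^2dt<\infty$. A control $u$ is optimal
if $J^\theta(u)=\inf_{\mathcal U}J^\theta<\infty$.
\end{definition}

A \emph{perturbation} is a pair $(\alpha,\eta)$, where
$\alpha=(\alpha^b,\alpha^\sigma,\alpha^\gamma,\alpha^g)$ is a predictable
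square-integrable $\mathbb K$-valued process and
$\eta\in L^2(\mathcal F_T;\R^{n_2})$. The \emph{perturbed system} is \eqref{EQ}
with $(F+\alpha,h+\eta)$ in place of $(F,h)$. We fix a constant $K\ge1$.

\medskip\noindent\hyp1 $F$ is predictable and $h$ is $\mathcal F_T$-measurable.
They are continuously differentiable in $(X,v)\in\mathbb H\times\R^\ell$ and in
$x$ respectively, with derivatives bounded by $K$. Moreover
$\E[\int_0^T|F(t,0,0)|^2dt+|h(0)|^2]<\infty$.

\medskip\noindent\hyp2 For all $t\in[0,T]$, $v\in\mathcal U$,
$\xi\in L^2(\mathcal F_t)$ and $(\alpha,\eta)$, the perturbed system on $[t,T]$
with $x_t=\xi$ has a unique solution with $\nn X_t\in L^2$. Two solutions with
the same control satisfy
\[
\E\nn{X-X'}_t^2\le K\,\E\Big[|\xi-\xi'|^2+|\eta-\eta'|^2
+\int_t^T|\alpha_s-\alpha'_s|^2ds\Big].
\]

\noindent\hyp3 $f$ is predictable, $\Phi$ is $\mathcal F_T$-measurable and
$\Psi$ is deterministic. They are continuously differentiable, and
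$f(\cdot,0,0)$ and $\Phi(0)$ are integrable. For some $\iota\in\{0,1\}$ and all
$v\in U$,
\begin{gather*}
|f_X|\le K(1+\iota|X|+\iota|v|),\qquad |f_v|\le K(1+\iota|X|+|v|),\\
|\Phi_x|\le K(1+\iota|x|),\qquad |\Psi_y|\le K(1+\iota|y|).
\end{gather*}

We denote the solution of \eqref{EQ} by $X^v$, and put
\[
A(v)=e^{\theta\Theta(v)},\qquad
\Lambda(v)=1+\iota\nn{X^v}+\iota\Big(\int_0^T|v_t|^2dt\Big)^{1/2}.
\]

\begin{remark}
As in \cite{HJX2}, we assume well-posedness instead of a particular sufficient
condition for it. After enlarging $K$, \hyp2 holds for decoupled systems. It
also holds under the monotonicity condition of Wu \cite{Wu}, on which \cite{KC}
relies. This condition says that $n_1=n_2$ and that, for some $c>0$, increments
(denoted by hats) at a fixed control satisfy
\[
\langle\hat b,\hat y\rangle+\langle\hat\sigma,\hat z\rangle
+\langle\hat\gamma,\hat r\rangle-\langle\hat g,\hat x\rangle\le-c|\hat X|^2,
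\qquad\langle\hat h,\hat x\rangle\ge0 .
\]
Existence and uniqueness are then proved in \cite{Wu}, and the estimate follows
from It\^o's formula for $\langle\hat x,\hat y\rangle$. By the contraction
principle, \hyp2 is stable under small Lipschitz changes of $F$.
\end{remark}

The structural hypothesis is as follows.

\medskip\noindent\hyp4 $F,h,f,\Phi,\Psi$ are deterministic and \hyp3 holds with
$\iota=0$. There is $\rho:\Gamma\to[0,\infty)$ with
$\int_\Gamma(e^{a\rho}-1)^2dm<\infty$ for every $a>0$ such that, for all $t$,
$X$, $X'$ and $v\in U$:
\begin{enumerate}
\item[(i)] $|F(t,0,0)|+|f(t,0,0)|+|\sigma(t,X,0)|
+|\sigma(t,X,v)-\sigma(t,X',v)|\le K$;
\item[(ii)] $|\gamma(t,X,v)(\lambda)|\le\rho(\lambda)$ $m$-a.e., and for
$v',v''\in\R^\ell$, $m$-a.e.,
\[
|\gamma(t,X,v')(\lambda)-\gamma(t,X',v'')(\lambda)|
\le\rho(\lambda)(|X-X'|+|v'-v''|);
\]
\item[(iii)] $b(t,X,v)$ and $f(t,X,v)$ change by at most $K$ when $(z,r)$ is
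replaced by $(0,0)$;
\item[(iv)] $f(t,X,v)-f(t,X,0)\ge K^{-1}|v|^2-K$.
\end{enumerate}
Thus $b$ may grow linearly in $(x,y,v)$, $\sigma$ in $v$, and $g$ in all
variables. No ellipticity is required. If $U$ is bounded, (iv) holds after
enlarging $K$.

The constants $c,C>0$ depend only on $K,T,\theta,\rho,m$ and the dimensions,
and on any parameters shown as subscripts.

\begin{lemma}\label{stab}
Assume \hyp1 and \hyp2.
\begin{enumerate}
\item[(i)] Let hats denote the differences between two solutions of perturbed
systems on $[t_0,T]$, and between their data. For $t\ge t_0$,
\begin{equation}\label{cond}
\E_t\nn{\hat X}_t^2\le C|\hat x_t|^2
+C\E_t\Big[|\hat\eta|^2+\int_t^T(|\hat\alpha_s|^2+|\hat v_s|^2)ds\Big].
\end{equation}
Almost surely, the right side bounds $|\hat y_t|^2$ for all $t$ at once.
\item[(ii)] Fix $u\in\mathcal U$ and evaluate derivatives along $(X^u,u)$. For
each $(\alpha,\eta)$ there is a unique $\hat X=X^{\alpha,\eta}$ with
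$\nn{\hat X}\in L^2$ that has coefficients $F_X\hat X+\alpha$ and satisfies
$\hat x_0=0$, $\hat y_T=h_x\hat x_T+\eta$. It satisfies \eqref{cond} with
$(\hat\alpha,\hat\eta,\hat v)=(\alpha,\eta,0)$.
\item[(iii)] If $u+w\in\mathcal U$, then
$\nn{\epsilon^{-1}(X^{u+\epsilon w}-X^u)-X^{F_vw,0}}\to0$ in $L^2$ as
$\epsilon\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A change of control is a perturbation of size at most $K|\hat v|$, so we may
assume that the controls agree. For $\mathcal E\in\mathcal F_t$, the process
$X1_{\mathcal E}+X'1_{\mathcal E^c}$ solves the system on $[t,T]$ with the data
pasted in the same way. Comparing it with $X'$ by \hyp2 gives \eqref{cond}. The
last assertion follows by right continuity.

(ii) Let $X^u+\epsilon\hat X^\epsilon$ solve the system with control $u$ and
perturbation $(\epsilon\alpha,\epsilon\eta)$. Then $\nn{\hat X^\epsilon}$ is
bounded in $L^2$, and $\hat X^\epsilon$ has coefficients
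$F_X^\epsilon\hat X^\epsilon+\alpha$, where
$F_X^\epsilon=\int_0^1F_X(t,X^u+s\epsilon\hat X^\epsilon,u)ds$. Along a
sequence, $\hat X^\epsilon$ and its endpoint values converge weakly in $L^2$;
call the limit $\hat X$. By dominated convergence,
$(F_X^\epsilon)^*\phi\to F_X^*\phi$ in $L^2$ for every square-integrable $\phi$.
Hence $F_X^\epsilon\hat X^\epsilon\to F_X\hat X$ weakly, and the same argument
applies to $h$. Lebesgue and stochastic integrals are weakly continuous, so
$\hat X$ is a solution.

Conversely, let $\hat X$ be any solution. By dominated convergence,
$X^u+\epsilon\hat X$ solves the system with control $u$ and a perturbation
$(\epsilon\alpha,\epsilon\eta)+o(\epsilon)$ in $L^2$. Apply (i), divide by
$\epsilon^2$ and let $\epsilon\downarrow0$. This gives the estimate, and hence
uniqueness.

(iii) The process $X^u+\epsilon X^{F_vw,0}$ solves the system with control
$u+\epsilon w$ and a perturbation $o(\epsilon)$. Apply \hyp2.
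\end{proof}

\section{Necessary optimality conditions and auxiliary process}\label{S3}

Fix $u\in\mathcal U$. For an integrable random variable $A$ put $V_t=\E_tA$. In
all theorems $A=A(u)$, but in Lemmas \ref{adj2} and \ref{adjnu} it is useful to
let $A$ vary. For $Y=(p,q,\pi,k)$ define the Hamiltonian
\[
\tH(t,X,v)=V_tf+\langle Y_t,F\rangle
=V_tf+\langle p_t,b\rangle+\langle q_t,\sigma\rangle
+\int_\Gamma\langle\pi_t,\gamma\rangle dm+\langle k_t,g\rangle .
\]
With derivatives taken along $(X^u,u)$, the adjoint equation is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dp_t&=-\tH_xdt+q_tdW_t+\int_\Gamma\pi_t\,\tN(dt,d\lambda),
&p_T&=A\Phi_x+h_x^\top k_T,\\
dk_t&=\tH_ydt+\tH_zdW_t+\int_\Gamma\tH_r\,\tN(dt,d\lambda),
&k_0&=V_0\Psi_y .
\end{aligned}\right.
\end{equation}
The optimality condition is
\begin{equation}\label{SMP}
\langle\tH_v(t,X^u_t,u_t),v-u_t\rangle\ge0\quad\text{for all }v\in U,
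\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
For $1<j\le2$, let $\mathcal A^j$ be the Banach space of those $Y$ for which
$p,k$ are adapted and c\`adl\`ag, $q,\pi$ are predictable, and
\[
\sup_t(|p_t|+|k_t|)
+\Big(\int_0^T|q_t|^2dt+\int_0^T\!\!\int_\Gamma|\pi_t|^2N(dt,d\lambda)\Big)^{1/2}
\in L^j .
\]

Suppose that $A\Lambda(u)\in L^2$. Then $Vf_X$ is square integrable, by Jensen's
inequality. Let $Y\in\mathcal A^2$ solve \eqref{adj}, and let $\hat X$ have
square-integrable coefficients $\hat F$, with $\nn{\hat X}\in L^2$ and
$\hat x_0=0$. Integration by parts gives
\begin{equation}\label{ibp}
\E[\langle p_T,\hat x_T\rangle-\langle k_T,\hat y_T\rangle]
+\langle k_0,\hat y_0\rangle
=\E\int_0^T\big(\langle Y,\hat F\rangle-\langle\tH_X,\hat X\rangle\big)dt .
\end{equation}
Put
\[
D(\hat X)=\int_0^T\langle f_X,\hat X\rangle dt
+\langle\Phi_x,\hat x_T\rangle+\langle\Psi_y,\hat y_0\rangle .
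\]
For $\hat X=X^{\alpha,\eta}$, identity \eqref{ibp} becomes
\begin{equation}\label{dual}
\E[A\,D(X^{\alpha,\eta})]
=\E\Big[\int_0^T\langle Y,\alpha\rangle dt+\langle k_T,\eta\rangle\Big].
\end{equation}

\begin{lemma}\label{adj2}
Assume \hyp1--\hyp3 and $A\Lambda(u)\in L^2$. Then \eqref{adj} has a unique
solution in $\mathcal A^2$.
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{dual}. The left side of \eqref{dual} is a bounded
linear functional of $(\alpha,\eta)$. It therefore equals
$\E[\int_0^T\langle Y,\alpha\rangle dt+\langle\kappa,\eta\rangle]$ for some
square-integrable $(Y,\kappa)$ with $Y$ predictable. Compute $\tH_X$ with this
$Y$. Let $\bar Y\in\mathcal A^2$ solve \eqref{adj} with this given process
$\tH_X$ and with $\kappa$ in place of $k_T$; it exists by martingale
representation.

Choose square-integrable $\hat F$ and $\hat y_T$ arbitrarily. They determine a
process $\hat X$ with $\hat x_0=0$, and $\hat X=X^{\alpha,\eta}$ for
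$\alpha=\hat F-F_X\hat X$ and $\eta=\hat y_T-h_x\hat x_T$. Integration by parts
with $\bar Y$ gives
\[
\E[AD(\hat X)]=\E\Big[\int_0^T\big(\langle\bar Y,\hat F\rangle
-\langle Y,F_X\hat X\rangle\big)dt
+\langle\bar k_T,\hat y_T\rangle-\langle\kappa,h_x\hat x_T\rangle\Big].
\]
Subtracting the representation, we get
$\E[\int_0^T\langle\bar Y-Y,\hat F\rangle dt
+\langle\bar k_T-\kappa,\hat y_T\rangle]=0$.
So $\bar Y=Y$ a.e.\ and $\bar k_T=\kappa$.
\end{proof}

An \emph{elementary direction} is a process $w=(v-u)1_S$, where $v\in U$ is a
constant and $S$ is a predictable set on which $u$ is bounded. We first prove a
conditional result, which needs no structure.

\begin{theorem}\label{two}
Assume \hyp1--\hyp3, and let $u$ be optimal. Suppose that for every elementary
direction $w$,
\begin{equation}\label{mom}
\liminf_{\epsilon\downarrow0}
\E\big[A(u+\epsilon w)^2\big(\Lambda(u)+\Lambda(u+\epsilon w)\big)^2\big]<\infty .
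\end{equation}
Then \eqref{adj} has a unique solution in $\mathcal A^2$, and \eqref{SMP} holds.
\end{theorem}

Condition \eqref{mom} is automatic when $f,\Phi,\Psi$ are bounded above. For
$\iota=0$ it reads
$\liminf_{\epsilon\downarrow0}J^{2\theta}(u+\epsilon w)<\infty$.

\begin{proof}
The choice $w=0$ shows that Lemma \ref{adj2} applies. Put
$u^\epsilon=u+\epsilon w$ and $\Delta_\epsilon=\Theta(u^\epsilon)-\Theta(u)$.
By \hyp3,
\begin{equation}\label{Delta}
|\Delta_\epsilon|\le C_w\big(\Lambda(u)+\Lambda(u^\epsilon)\big)
\big(\nn{X^{u^\epsilon}-X^u}+\epsilon\big).
\end{equation}
For fixed $\omega$, the cost is a locally Lipschitz and directionally
differentiable function of the paths of the state and the control. So Lemma
\ref{stab}(iii) gives $\Delta_\epsilon/\epsilon\to D(X^{F_vw,0})$ in
probability. By optimality and convexity of the exponential,
\begin{equation}\label{onesided}
0\le\frac{J^\theta(u^\epsilon)-J^\theta(u)}{\theta\epsilon}
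\le\E\big[A(u^\epsilon)\Delta_\epsilon/\epsilon\big].
\end{equation}
Along a sequence given by \eqref{mom}, the last integrand is dominated by the
product of a sequence bounded in $L^2$ and a sequence convergent in $L^2$. It is
thus uniformly integrable. Passing to the limit and using \eqref{dual},
\[
0\le\E\Big[A\Big(D(X^{F_vw,0})+\int_0^T\langle f_v,w\rangle dt\Big)\Big]
=\E\int_0^T1_S\langle\tH_v,v-u_t\rangle dt .
\]
Here the term $\int_0^T\langle f_v,w\rangle dt$ is the contribution of the
control to the limit of $\Delta_\epsilon/\epsilon$: the full limit in
probability is $D(X^{F_vw,0})+\int_0^T\langle f_v,w\rangle dt$, of which
$D(X^{F_vw,0})$ is the part due to the state. Now let $S$ range over the
predictable subsets of $\{|u|\le n\}$, $n\ge1$, and $v$ over a countable dense
subset of $U$.
\end{proof}

\subsection{Expected exponential utility: self-improving integrability}

In this subsection we assume \hyp1, \hyp2 and \hyp4. Put
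\[
\Upsilon(s)=(e^s-1)^2=\sum_{j\ge2}\frac{2^j-2}{j!}s^j,\qquad s\ge0 .
\]
The series shows that $\Upsilon(s)$ and $\Upsilon(\sqrt s)$ are convex, that
$\Upsilon(s)\ge\max(s^2,e^s-1-s)$, and that
$\Upsilon(\phi s)\le\phi^2\Upsilon(s)$ for $0\le\phi\le1$.

\begin{lemma}\label{mart}
Let $M=\int\sigma^\circ dW+\iint\gamma^\circ d\tN$, where
$|\sigma^\circ_t|\le K'\phi_t$ and
$|\gamma^\circ_t(\lambda)|\le K'\rho(\lambda)\phi_t$ for a predictable $\phi$
with values in $[0,1]$. For every $a>0$ and every stopping time $\tau\le T$,
\[
\E_\tau\exp\Big(a\sup_{t\ge\tau}|M_t-M_\tau|\Big)\le C_{a,K'},\qquad
\E\Upsilon\Big(a\sup_t|M_t|\Big)\le C_{a,K'}\E\int_0^T\phi_t^2dt .
\]
\end{lemma}

\begin{proof}
For each real $a'$ and each coordinate $M^i$, the process
$\exp(a'M^i_t-C_{a',K'}t)$ is a supermartingale, because
$\int\Upsilon(|a'|K'\rho)dm<\infty$. The maximal inequality gives conditional
tails that decay at every exponential rate. This proves the first bound.

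Let $M^*=\sup_t|M_t|$. On $\{M^*\le1\}$ we have $\Upsilon(aM^*)\le C_a(M^*)^2$.
On $\{M^*>1\}$ let $\varsigma=\inf\{t:|M_t|>1\}$, so that
$M^*\le1+|\Delta M_\varsigma|+\sup_{t\ge\varsigma}|M_t-M_\varsigma|$. The first
bound and the inequality $e^{2s}\le2+2\Upsilon(s)$ give
\[
\E[\Upsilon(aM^*);M^*>1]\le C_{a,K'}\Big(\PP(M^*>1)
+\E\int_0^T\!\!\int_\Gamma\Upsilon(aK'\rho\phi_t)\,dm\,dt\Big).
\]
We conclude with $\Upsilon(\phi s)\le\phi^2\Upsilon(s)$ and Doob's inequality
$\E(M^*)^2\le C_{K'}\E\int_0^T\phi_t^2dt$.
\end{proof}

The next lemma measures how a change of the control, which is arbitrary after
$\tau$, affects the state before $\tau$.

\begin{lemma}\label{past}
Let $v,v'\in\mathcal U$ satisfy $|v-v'|\le1$ on $[0,\tau]$, where $\tau\le T$ is
a stopping time. Put $\hat X=X^v-X^{v'}$, $\hat v=v-v'$ and
\begin{gather*}
\phi=1_{[0,\tau]}\min(1,|\hat X|+|\hat v|),\qquad
Z=\Big(\E_\tau\int_0^T|\hat v_t|^2dt\Big)^{1/2},\\
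R=|\hat y_0|+\sup_{t\le\tau}|\hat x_t|+\int_0^\tau(|\hat y_t|+\phi_t)dt .
\end{gather*}
Then $\E\Upsilon(aR)\le C_a\E\Upsilon(C_aZ)$ for every $a>0$.
\end{lemma}

\begin{proof}
Lemma \ref{stab}(i) gives $\E\int_0^T\phi^2dt\le C\E Z^2$, and
\[
|\hat y_t|\le C|\hat x_t|+C(\E_tZ^2)^{1/2}\qquad\text{for }t\le\tau .
\]
By \hyp4, the differences of the coefficients on $[0,\tau]$ satisfy
\[
|\hat b|\le C(|\hat x|+|\hat y|+\phi),\qquad|\hat\sigma|\le C\phi,\qquad
|\hat\gamma(\lambda)|\le C\rho(\lambda)\phi .
\]
Let $M$ be the martingale part of $\hat x$, stopped at $\tau$. Gronwall's lemma,
applied pathwise, gives
\[
R\le C\Big(\sup_t|M_t|+\int_0^T\phi_tdt+(\E Z^2)^{1/2}
+\int_0^T(\E_tZ^2)^{1/2}dt\Big).
\]
Since $\Upsilon$ is convex, we may treat the four terms separately. The first
two contribute at most $C_a\E\int_0^T\phi^2dt\le C_a\E\Upsilon(Z)$, by Lemma
\ref{mart} and because $\int_0^T\phi\,dt\le T$. The last two contribute at most
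$\E\Upsilon(C_aZ)$ each, by Jensen's inequality for $\Upsilon$ in time and for
$\Upsilon(\sqrt{\cdot}\,)$ under the expectation.
\end{proof}

We now construct the auxiliary process. It is the cost paid so far plus a
deterministic forecast of the cost of using the control $0$ from then on. For
$v\in\mathcal U$ let
\[
\zeta^v_t=\Big(\E_t\int_t^T|v_s|^2ds\Big)^{1/2}.
\]

\begin{lemma}\label{aux}
There is a deterministic continuous function $G(t,x)$, $C$-Lipschitz in $x$,
with $G(T,\cdot)=\Phi$ and the following property. For $v\in\mathcal U$ and a
stopping time $\tau\le T$, the process
\[
B^v_t=\Psi(y_0^v)+\int_0^tf(s,X^v_s,v_s)ds+G(t,x^v_t),
\]
which ends at $B^v_T=\Theta(v)$, satisfies:
\begin{enumerate}
\item[(i)] $\E_\tau(B^v_T-B^v_\tau)\ge c(\zeta^v_\tau)^2-C$ and
$\E_\tau(B^v_T-B^v_\tau)^-\le C(1+\zeta^v_\tau)$;
\item[(ii)] if $|v|\le n$ on $(\tau,T]$, then
$\E_\tau e^{a|B^v_T-B^v_\tau|}\le C_{a,n}$ for all $a>0$;
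\item[(iii)] $B^v$ jumps only at atoms $(t,\lambda)$ of $N$, and there
$|\Delta B^v_t|\le C\rho(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X^{t,\xi}$ solve the system on $[t,T]$ with control $0$ and initial value
$\xi$. Take $\xi=x$ constant. The coefficients are deterministic, and the noise
after $t$ is independent of $\mathcal F_t$. So freezing the noise up to time $t$
in $X^{t,x}$ gives again a solution, for almost every frozen path. By
uniqueness, $\mathbf y(t,x):=y_t^{t,x}$ is deterministic. It is $C$-Lipschitz in
$x$ by \hyp2. Approximation by simple random variables gives
$y_t^{t,\xi}=\mathbf y(t,\xi)$ for $\xi\in L^2(\mathcal F_t)$.

Comparison with $X^{0,x}$ shows that $\E\nn{X^{t,x}}_t^2$ is bounded in $t$. For
$t<s$,
\[
\mathbf y(t,x)-\mathbf y(s,x)=\E\int_t^sg(t',X^{t,x}_{t'},0)dt'
+\E[\mathbf y(s,x_s^{t,x})-\mathbf y(s,x)].
\]
This is $O(\sqrt{s-t})$, since the noise coefficients are bounded at the control
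$0$. Hence $\mathbf y$ is continuous. By \eqref{cond} and right continuity,
almost surely,
\begin{equation}\label{field}
|y^v_t-\mathbf y(t,x^v_t)|\le C\zeta^v_t\qquad\text{for all }t .
\end{equation}

Let $\bar x$ solve
$\frac{d}{ds}\bar x_s=b(s,\bar x_s,\mathbf y(s,\bar x_s),0,0,0)$ with
$\bar x_t=x$, and set
\[
G(t,x)=\int_t^Tf(s,\bar x_s,\mathbf y(s,\bar x_s),0,0,0)ds+\Phi(\bar x_T).
\]
This function has the stated regularity, and (iii) follows. Now drop the
superscript $v$, start $\bar x$ from $(\tau,x_\tau)$, and let $M$ be the
martingale part of $x$. By \hyp4(iii) and \eqref{field}, the drifts of $x$ and
$\bar x$ differ by at most $C(1+|x_s-\bar x_s|+\zeta_s+|v_s|)$. The same bound
holds for the difference between $f(s,X_s,0)$ and the integrand in $G$.
Gronwall's lemma therefore gives
\begin{multline*}
\Big|B_T-B_\tau-\int_\tau^T\big(f(s,X_s,v_s)-f(s,X_s,0)\big)ds\Big|\\
\le C\Big(1+\int_\tau^T(|v_s|+\zeta_s)ds+\sup_{s\ge\tau}|M_s-M_\tau|\Big).
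\end{multline*}
The process $\zeta^2$ is a supermartingale and $|\sigma|\le K(1+|v|)$. So the
right side has conditional expectation at most $C(1+\zeta_\tau)$. Together with
\hyp4(iv), this proves (i). In case (ii) both integrals are bounded by $C_n$,
and Lemma \ref{mart} applies to $M-M_{\cdot\wedge\tau}$.
\end{proof}

In particular $J^\theta(0)<\infty$, so every minimizer has finite cost.

\begin{theorem}[Reverse H\"older inequality]\label{RH}
Assume \hyp1, \hyp2 and \hyp4, and let $\theta>0$. There are $\delta>0$ and $C$,
depending only on $K,T,\theta,\rho,m$ and the dimensions, such that every
optimal control satisfies
\[
J^{(1+\delta)\theta}(u)\le C\,J^\theta(u)^{1+\delta}.
\]
\end{theorem}

\begin{proof}
Write $\zeta=\zeta^u$, $\beta_t=e^{\theta B^u_t}$ and $A=\beta_T$. Put
$\beta^*=\sup_t\beta_t$ and $\beta^*_\mu=\beta^*\wedge\mu$. For a level
$\mu\ge\beta_0$ define
\[
\tau=\inf\{t:\beta_t>\mu\}\wedge T,\qquad\mathcal E=\{\beta^*>\mu\},\qquad
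I=\E[A;\mathcal E]<\infty .
\]
Then $\mathcal E\in\mathcal F_\tau$. On $\mathcal E$ we have
$\beta_\tau\ge\mu$, and off $\mathcal E$ we have $\tau=T$ and $\zeta_\tau=0$.
By Jensen's inequality and Lemma \ref{aux}(i),
$\beta_\tau e^{\theta c\zeta_\tau^2}\le C\E_\tau A$, and likewise at time $0$.
Hence
\begin{equation}\label{jensen}
\E[e^{\theta c\zeta_\tau^2};\mathcal E]\le CI/\mu,\qquad\beta_0\le C\E A .
\end{equation}

\emph{Step 1: comparison with a stopped control.} Let
$u'=u1_{[0,\tau]}\in\mathcal U$. Apply Lemma \ref{past} to $u$ and $u'$. Here
$Z=\zeta_\tau$, the variable $R$ is $\mathcal F_\tau$-measurable, and \hyp4 gives
$\theta|B^{u'}_\tau-B^u_\tau|\le C_0R$ for a constant $C_0$. By \eqref{jensen},
\[
\E\Upsilon(C_0R)\le C\E[e^{C\zeta_\tau};\mathcal E]\le CI/\mu .
\]
Optimality, and Lemma \ref{aux}(ii) applied to $u'$, give
\[
\E[\beta_\tau;\mathcal E^c]+I=J^\theta(u)\le J^\theta(u')
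\le\E\big[\beta_\tau e^{C_0R}(1_{\mathcal E^c}+C1_{\mathcal E})\big].
\]
Cancel the first term and put $\Sigma=\mu^{-1}\E\beta_\tau^2$. By the
Cauchy--Schwarz inequality,
\[
I\le C\E[\beta_\tau;\mathcal E]+C\E[\beta_\tau(e^{C_0R}-1)]
\le C\Sigma+C\sqrt{\Sigma I}.
\]
Thus $I\le C\Sigma$. For $t\le\tau$ we have $\beta_{t-}\le\beta^*_\mu$, so Lemma
\ref{aux}(iii) gives
\[
\beta_\tau^2\le2(\beta^*_\mu)^2
+2\int_0^\tau\!\!\int_\Gamma\beta_{t-}^2\Upsilon(C\rho)N(dt,d\lambda).
\]
Taking expectations, $\E\beta_\tau^2\le C\E(\beta^*_\mu)^2$. We have proved
\begin{equation}\label{key}
\E[A;\beta^*>\mu]\le C_1\mu^{-1}\E(\beta^*_\mu)^2,\qquad\mu\ge\beta_0 .
\end{equation}

\emph{Step 2: from the maximum to the terminal value.} Let $a>0$. By Lemma
\ref{aux}(i) and Markov's inequality, there is $c_a>0$ such that
$\PP(A\ge c_a\mu\mid\mathcal F_\tau)\ge\frac12$ on
$\mathcal E\cap\{\zeta_\tau\le a\}$. The probability of
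$\mathcal E\cap\{\zeta_\tau>a\}$ is bounded by \eqref{jensen} and \eqref{key}.
Hence, for $\mu\ge\beta_0$,
\begin{equation}\label{key2}
\PP(\beta^*>\mu)\le2\PP\big(\beta^*\wedge(A/c_a)\ge\mu\big)
+C_2e^{-\theta ca^2}\mu^{-2}\E(\beta^*_\mu)^2,
\end{equation}
with $C_2$ independent of $a$.

\emph{Step 3: integration over the levels.} Let $0<\delta\le\frac12$ and
$n>\beta_0$. Then
\[
\int_0^n\mu^{\delta-2}(\beta^*_\mu)^2d\mu
\le\Big(\frac1{1+\delta}+\frac1{1-\delta}\Big)(\beta^*_n)^{1+\delta}
\le3(\beta^*_n)^{1+\delta}.
\]
The numbers $P_n=\E(\beta_n^*)^{1+\delta}$ and $Q_n=\E[A(\beta_n^*)^\delta]$ are
finite. Integrate \eqref{key} against $\delta\mu^{\delta-1}d\mu$, and
\eqref{key2} against $(1+\delta)\mu^\delta d\mu$, over $(\beta_0,n)$. Since
$(\beta^*_n\wedge(A/c_a))^{1+\delta}\le A(\beta^*_n)^\delta/c_a$, we obtain
\[
Q_n\le\beta_0^\delta\E A+3C_1\delta P_n,\qquad
P_n\le\beta_0^{1+\delta}+\frac2{c_a}Q_n+5C_2e^{-\theta ca^2}P_n .
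\]
First choose $a$ with $5C_2e^{-\theta ca^2}\le\frac14$. Then choose $\delta$
with $6C_1\delta/c_a\le\frac14$. It follows that
\[
P_n\le2\beta_0^{1+\delta}+4c_a^{-1}\beta_0^\delta\E A\le C(\E A)^{1+\delta},
\]
by \eqref{jensen}. Let $n\to\infty$ and use $A\le\beta^*$.
\end{proof}

\subsection{The risk-sensitive maximum principle}

Theorem \ref{RH} gives $A(u)\in L^{1+\delta}$, so we must solve \eqref{adj}
below $L^2$. In the next two lemmas we assume \hyp1, \hyp2, \hyp4 and

\medskip\noindent\hyp5 $\gamma$ does not depend on $(z,r)$, and $\sigma$ is
$K_\sigma$-Lipschitz in $(z,r)$.

\medskip
Fix $\nu>2$; constants may now depend on $\nu$. Besides the
Burkholder--Davis--Gundy (BDG) inequalities, we use for locally square-integrable
martingales the bounds \cite{LLP}
\begin{equation}\label{brackets}
\|\langle M\rangle_T^{1/2}\|_\nu\le C\|[M]_T^{1/2}\|_\nu,\qquad
\|[M]_T^{1/2}\|_{\nu'}\le C\|\langle M\rangle_T^{1/2}\|_{\nu'} .
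\end{equation}
Since $\rho\in L^2(m)\cap L^\nu(m)$, Kunita's inequality \cite{Kunita} gives,
for predictable $\phi$,
\begin{equation}\label{kunita}
\E\Big(\int_0^T\!\!\int_\Gamma\rho^2\phi_t^2N(dt,d\lambda)\Big)^{\nu/2}
\le C\E\int_0^T|\phi_t|^\nu dt .
\end{equation}
Put
\[
\|(\alpha,\eta)\|_\nu=\Big\|\Big(|\eta|^2+\int_0^T|\alpha_t|^2dt
+\int_0^T\!\!\int_\Gamma|\alpha_t^\gamma(\lambda)|^2N(dt,d\lambda)\Big)^{1/2}\Big\|_\nu .
\]
The first lemma uses the familiar short-interval method; compare
\cite{Delarue,LW}.

\begin{lemma}\label{Lnu}
There is $\varepsilon_\nu>0$, depending only on $\nu,K,T,\rho,m$ and the
dimensions, such that $K_\sigma\le\varepsilon_\nu$ implies
$\|\nn{X^{\alpha,\eta}}\|_\nu\le C\|(\alpha,\eta)\|_\nu$ and, with
$\hat v=v-v'$,
\[
\big\|\nn{X^v-X^{v'}}\big\|_\nu^\nu\le
C\E\Big[\Big(\int_0^T|\hat v_t|^2dt\Big)^{\nu/2}
+\int_0^T(1\wedge|\hat v_t|)^\nu dt\Big].
\]
\end{lemma}

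\begin{proof}
Let $\hat X$ be $X^{\alpha,\eta}$ or $X^v-X^{v'}$. In the second case put
$\alpha=F(\cdot,X^{v'},v)-F(\cdot,X^{v'},v')$ and $\eta=0$. By \hyp4(ii) and
\eqref{kunita}, it suffices in both cases to show that
$\|\nn{\hat X}\|_\nu\le C\mathcal N$, where
$\mathcal N=\|(\alpha,\eta)\|_\nu<\infty$.

The process $\hat X$ has coefficients $F^\circ+\alpha$, where
$|F^\circ|\le K|\hat X|$ and
\[
|\sigma^\circ|\le K(|\hat x|+|\hat y|)+K_\sigma(|\hat z|+|\hat r|),\qquad
|\gamma^\circ(\lambda)|\le\rho(\lambda)(|\hat x|+|\hat y|).
\]
By \eqref{cond} and Doob's inequality in $L^{\nu/2}$, we have
$|\hat y_t|\le C|\hat x_t|+\Xi$ for all $t$, with $\|\Xi\|_\nu\le C\mathcal N$.
Let $\varsigma$ be the first time at which
$|\hat x_t|+|\hat y_t|+\int_0^t(|\hat z|^2+|\hat r|^2)ds$ exceeds $n$, truncated
at $T$. For $I=[t\wedge\varsigma,(t+s)\wedge\varsigma]$ with $s\le1$, put
\[
P=\Big\|\sup_I|\hat x|\Big\|_\nu,\qquad
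Q=\Big\|\Big(\int_I(|\hat z|^2+|\hat r|^2)\Big)^{1/2}\Big\|_\nu .
\]
Both are finite, by the choice of $\varsigma$ and the forward equation. Solve
the backward equation on $I$ for its martingale part, and use BDG and
\eqref{brackets}. In the forward equation use BDG and \eqref{kunita}. This gives
\begin{align*}
Q&\le C(P+\mathcal N+\sqrt s\,Q),\\
P&\le\|\hat x_{t\wedge\varsigma}\|_\nu
+C\big(s^{1/\nu}P+(\sqrt s+K_\sigma)Q+\mathcal N\big).
\end{align*}
For small $s$ and $K_\sigma$ we get
$P+Q\le C(\|\hat x_{t\wedge\varsigma}\|_\nu+\mathcal N)$. Iterate over finitely
many intervals and let $n\to\infty$.
\end{proof}

Below $L^2$, the predictable bracket of the jump part is not controlled by the
norm of $\mathcal A^{\nu'}$, a difficulty analysed by Kruse and Popier
\cite{KP}. The bound by $\rho$ lets us avoid it.

\begin{lemma}\label{adjnu}
Let $K_\sigma\le\varepsilon_\nu$ and $A\in L^{\nu'}$. Then \eqref{adj} has a
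unique solution in $\mathcal A^{\nu'}$. Identity \eqref{ibp} holds whenever
$\hat x_0=0$, $\nn{\hat X}\in L^\nu$ and $\|(\hat F,0)\|_\nu<\infty$. Identity
\eqref{dual} holds whenever $\|(\alpha,\eta)\|_\nu<\infty$.
\end{lemma}

\begin{proof}
For $Y\in\mathcal A^{\nu'}$ let $M=\int q\,dW+\iint\pi\,d\tN$ and
$\Pi_t=\int_\Gamma\rho|\pi_t|dm$. For predictable $\phi\ge0$, H\"older's
inequality and \eqref{kunita} give
\[
\E\int_0^T\phi\Pi\,dt=\E\int_0^T\!\!\int_\Gamma\phi\rho|\pi|\,dN
\le C\|\phi\|_{L^\nu(dt\otimes d\PP)}\|[M]_T^{1/2}\|_{\nu'} .
\]
Hence $\|\Pi\|_{L^{\nu'}(dt\otimes d\PP)}\le C\|M_T\|_{\nu'}$. By \hyp4(ii),
$\tH$ and its derivatives are well defined. By \hyp5,
\begin{equation}\label{Hb}
\begin{aligned}
|\tH_x|+|\tH_y|&\le C(|V|+|p|+|q|+|k|+\Pi),\\
|\tH_z|+|\tH_r|&\le C(|V|+|p|+|q|+|k|).
\end{aligned}
\end{equation}
By \eqref{brackets} and Doob's inequality, every term of \eqref{adj} is thus a
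continuous linear function of $(A,Y)\in L^{\nu'}\times\mathcal A^{\nu'}$.

For a solution, the total variations of the drifts of $p$ and $k$, and the
square roots of their quadratic variations, lie in $L^{\nu'}$. The same
quantities for $\hat x$ and $\hat y$ lie in $L^\nu$. In the integration by parts
the local martingales therefore have integrable suprema, and the covariations
have integrable variation and may be replaced by their compensators. This proves
\eqref{ibp}. Lemma \ref{Lnu} and \eqref{kunita} then give \eqref{dual}, and
\eqref{dual} gives uniqueness.

For existence, by density and Lemma \ref{adj2}, it suffices to prove
$\|Y\|_{\mathcal A^{\nu'}}\le C\|A\|_{\nu'}$ for $A\in L^2$. By Lemma \ref{Lnu},
the left side of \eqref{dual} is at most
$C\|A\|_{\nu'}\|(\alpha,\eta)\|_\nu$. We test it with three kinds of
perturbation, setting the other components to zero: an arbitrary
$\eta\in L^\nu$; arbitrary predictable
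$\alpha^b,\alpha^g\in L^\nu(dt\otimes d\PP)$; and the integrands
$\alpha^\sigma,\alpha^\gamma$ that represent an arbitrary random variable in
$L^\nu$. Using BDG and \eqref{brackets} in the last case, we get
\[
\|k_T\|_{\nu'}+\|(p,k)\|_{L^{\nu'}(dt\otimes d\PP)}+\|M_T\|_{\nu'}
\le C\|A\|_{\nu'} .
\]
The equation for $p$ and \eqref{Hb} now bound $\|\sup_t|p_t|\|_{\nu'}$. The
equation for $k$ gives, for $s\le1$,
\[
\Big\|\sup_{[t,t+s]}|k|\Big\|_{\nu'}\le\|k_t\|_{\nu'}
+C\sqrt s\,\Big\|\sup_{[t,t+s]}|k|\Big\|_{\nu'}+C\|A\|_{\nu'} .
\]
Take $s$ small and iterate.
\end{proof}

Let $\delta$ be given by Theorem \ref{RH}. Let $\nu_*\ge4$ be a power of two
with $\nu_*'<1+\delta$, and put
$\varepsilon_*=\min(\varepsilon_4,\varepsilon_8,\dots,\varepsilon_{\nu_*})$.
These numbers depend only on $K,T,\theta,\rho,m$ and the dimensions.

\begin{theorem}[Risk-sensitive necessary optimality conditions]\label{NOC}
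Assume \hyp1, \hyp2 and \hyp4, and let $\theta>0$. Assume also one of the
following:
\begin{enumerate}
\item[(a)] $U$ is bounded; in this case put $\nu=2$;
\item[(b)] \hyp5 holds with $K_\sigma\le\varepsilon_*$; in this case put
$\nu=\nu_*$.
\end{enumerate}
If $u$ minimizes $J^\theta$ over $\mathcal U$, then $A(u)\in L^{\nu'}$, the
adjoint equation \eqref{adj} has a unique solution in $\mathcal A^{\nu'}$, and
\eqref{SMP} holds.
\end{theorem}

If $\sigma$ and $\gamma$ do not depend on $(z,r)$, then (b) holds for every
$\theta>0$.

\begin{proof}
(a) By \eqref{field}, $B_0^v$ is bounded over $\mathcal U$. Lemma \ref{aux}(ii)
with $\tau=0$ gives $\sup_{\mathcal U}J^{2\theta}<\infty$, so Theorem \ref{two}
applies.

(b) By Theorem \ref{RH}, $A=A(u)\in L^{1+\delta}$. So Lemma \ref{adjnu}
provides the adjoint process. Let $w$, $u^\epsilon$ and $\Delta_\epsilon$ be as
in the proof of Theorem \ref{two}, with $\epsilon|w|\le1$. By \eqref{Delta} and
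Lemma \ref{Lnu}, $\Delta_\epsilon/\epsilon$ is bounded in $L^\nu$.

Apply Lemma \ref{past} to $u^\epsilon$ and $u$ with $\tau=T$. Then
$Z\le\sqrt T$. Also $|\Delta_\epsilon|\le C_wR$, because $u$ is bounded where
$w\ne0$. Hence $e^{\theta\Delta_\epsilon}$ is bounded in $L^j$ for every finite
$j$. It follows that $A(u^\epsilon)=Ae^{\theta\Delta_\epsilon}$ is bounded in
$L^j$ for some $j>\nu'$. Thus $A(u^\epsilon)\Delta_\epsilon/\epsilon$ is
uniformly integrable, and \eqref{onesided} gives
\[
\E\Big[A\Big(D(X^{F_vw,0})+\int_0^T\langle f_v,w\rangle dt\Big)\Big]\ge0 .
\]
Since $\|(F_vw,0)\|_\nu<\infty$, identity \eqref{dual} turns this into
$\E\int_0^T\langle\tH_v,w\rangle dt\ge0$. Varying $w$ as before gives
\eqref{SMP}.
\end{proof}

\begin{remark}\label{normal}
The result can be put in the normalized form used in \cite{DTT,KC}. Write
$dV=\theta V_-(l\,dW+\int_\Gamma L\,d\tN)$, where $1+\theta L>0$ because $A>0$.
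Under $d\PP^\theta=(A/V_0)d\PP$, the process $W^\theta=W-\theta\int l^\top dt$
is a Brownian motion, and the compensated jump measure is
$\tN^\theta=N-(1+\theta L)m(d\lambda)dt$. Put
\[
(\tilde p,\tilde k)=(p,k)/V,\qquad(\tilde q,\tilde\pi)=(q,\pi)/V_-,\qquad
H=\tH/V_- .
\]
Then \eqref{SMP} holds for $H$, and
\begin{align*}
d\tilde p&=-H_xdt+(\tilde q-\theta\tilde p\,l)dW^\theta
+\int_\Gamma\frac{\tilde\pi-\theta L\tilde p}{1+\theta L}\,d\tN^\theta,
&\tilde p_T&=\Phi_x+h_x^\top\tilde k_T,\\
d\tilde k&=H_ydt+(H_z-\theta\tilde k\,l)dW^\theta
+\int_\Gamma\frac{H_r-\theta L\tilde k}{1+\theta L}\,d\tN^\theta,
&\tilde k_0&=\Psi_y .
\end{align*}
Indeed, $V(\tilde p+\int H_xdt)$ and $V(\tilde k-\int H_ydt)$ are local
$\PP$-martingales, which identifies the drifts. It\^o's formula for a quotient
gives the continuous parts and the jumps.
\end{remark}

We end this section by showing that three features of these results cannot be
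improved.

\begin{proposition}\label{sharp}
\begin{enumerate}
\item[(i)] Let $\theta>0$ and $1<\kappa<2$. There is a problem satisfying
\hyp1--\hyp3, with $U=[0,1]$ and a linear cost, such that
$\sup_{\mathcal U}J^{\kappa\theta}<\infty$, an optimal control has $A(u)=1$, and
\eqref{SMP} fails.
\item[(ii)] Let $j>1$. There is a problem satisfying the hypotheses of Theorem
\ref{NOC}(b) with an optimal control for which $A(u)\notin L^j$ and
$p_T\notin L^j$.
\item[(iii)] Let $1<j\le2$. If the terminal cost $\Phi(x)=|x|^j$ is allowed in
\hyp4, it can happen that $J^\theta\equiv\infty$ for every $\theta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In all three examples $g$, $h$, $\Psi$ and $x_0$ are zero.

(i) Take $T=2$, $\Gamma=[3,\infty)$ and
$m(d\lambda)=\lambda^{-3}(\log\lambda)^{-4}d\lambda$. Let $\chi$ be smooth and
nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
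Consider
\[
dx^{(1)}_t=1_{t\le1}v_tdt,\qquad
dx^{(2)}_t=1_{t>1}\int_\Gamma\chi(\lambda x^{(1)}_t)\log\lambda\,\tN(dt,d\lambda).
\]
Hypothesis \hyp1 holds because $\int\lambda^2(\log\lambda)^2dm<\infty$. Put
$\vartheta=2/\kappa>1$, $f=0$ and $\theta\Phi=\vartheta x^{(2)}-c_0x^{(1)}$,
where
\[
3c_0=\inf_{\lambda\ge3}
\frac{\lambda^\vartheta-1-\vartheta\log\lambda}{\lambda(\log\lambda)^4}>0 .
\]
Let $\xi=\int_0^1v_tdt\in[0,1]$. Conditioning on $\mathcal F_1$ gives
$J^\theta(v)=\E e^{\psi_\vartheta(\xi)-c_0\xi}$, where
\[
\psi_\vartheta(s)=\int_\Gamma\big(\lambda^{\vartheta\chi(\lambda s)}-1
-\vartheta\chi(\lambda s)\log\lambda\big)dm .
\]
For $0<s\le1$ we have
$\psi_\vartheta(s)\ge3c_0\int_{3/s}^\infty\lambda^{-2}d\lambda=c_0s$. Hence
$J^\theta(v)\ge1$, and $u=0$ is optimal with $A(u)=1$. In the same way,
$J^{\kappa\theta}(v)\le\exp\int\lambda^2dm<\infty$. Along $u=0$ we have
$\gamma_x=0$, so $p$ is the constant $\Phi_x$. Thus $\tH_v=-c_0/\theta<0$ for
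$t\le1$, which contradicts \eqref{SMP}.

(ii) Take $T=1$, $\theta=\frac12$, $U=\R$, $dx=v\,dW$ and $f=v^2$. Put
$a=\pi/(2\sqrt j)$. Let $\varphi$ be an even $C^1$ function which equals $\cos$
on $[-a,a]$, and which on $[a,\infty)$ is smooth, convex and decreasing to a
positive limit. Set $\Phi=2\log\varphi$. Since $\varphi''+\varphi\ge0$ off
$\pm a$, the process $\exp(\frac12\int_0^tv_s^2ds)\varphi(x_t)$ is a local
submartingale. It is dominated by a constant multiple of $A(v)$. So
$J^\theta(v)\ge1$ for every $v$.

Let $u_t=(1-t)^{-1/2}$ until $x$ leaves $(-a,a)$, and $u_t=0$ afterwards. By a
time change, $\mathcal T=\int_0^1u_t^2dt$ has the law of the exit time of a
Brownian motion from $(-a,a)$. So $u\in\mathcal U$. For $s\ge0$, we have
$\E e^{s\mathcal T/2}=1/\cos(a\sqrt s)$ if $s<j$, and
$\E e^{s\mathcal T/2}=\infty$ otherwise. Since $A(u)=e^{\mathcal T/2}\cos a$, we
get $J^\theta(u)=1$ and $A(u)\notin L^j$. Finally, $|p_T|=2A(u)\tan a$.

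(iii) Take $dx=v\,dt+d\tN$ for a Poisson process $N$ of unit rate, and $f=v^2$.
From $N_T\le|x_T|+\int_0^T|v_t|dt+T$ we get $\Theta(v)\ge cN_T^j-C$. The
variable $N_T^j$ has no exponential moment.
\end{proof}

\section{Risk-sensitive sufficient optimality conditions}\label{S4}

The convexity argument is classical; compare \cite{FOS,KC}. The new point is
that it works for an adjoint process below $L^2$, against every admissible
competitor.

\begin{theorem}\label{SOC}
Let $u\in\mathcal U$. Assume either \hyp1--\hyp3 and $A(u)\Lambda(u)\in L^2$, or
the hypotheses of Theorem \ref{NOC}(b) and $A(u)\in L^{\nu_*'}$. Let $Y$ be the
solution of \eqref{adj}. Suppose that $\Phi$, $\Psi$ and
$\langle k_T,h(\cdot)\rangle$ are convex, and that $\tH(t,\cdot,\cdot)$ is
convex on $\mathbb H\times U$, almost everywhere. If \eqref{SMP} holds, then $u$
is optimal.
\end{theorem}

\begin{proof}
Let $v\in\mathcal U$ have finite cost. Denote by $\hat X$, $\hat F$ and $\hat f$
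the values along $v$ minus the values along $u$. We claim that \eqref{ibp}
holds. This is clear in the first case.

In the second case, \hyp4 gives
\[
K^{-1}\int_0^T|v_t|^2dt\le\Theta(v)^++|\Theta(0)|+C\big(1+\nn{X^v-X^0}\big).
\]
The first two terms on the right have all moments, because $J^\theta(v)<\infty$
and by Lemma \ref{aux}(ii). Suppose that $\nn{X^v-X^0}\in L^j$, where
$j<\nu_*$ is a power of two. Then $(\int_0^T|v_t|^2dt)^{1/2}\in L^{2j}$, and
Lemma \ref{Lnu} gives $\nn{X^v-X^0}\in L^{2j}$. Starting from $j=2$, we find
that both variables lie in $L^{\nu_*}$. The same is true for $u$. Since
$|\hat\gamma|\le2\rho$, Lemma \ref{adjnu} proves the claim.

By convexity of $\tH$ and \eqref{SMP},
\begin{equation}\label{conv}
V\hat f+\langle Y,\hat F\rangle-\langle\tH_X,\hat X\rangle
\ge\langle\tH_v,v-u\rangle\ge0 .
\end{equation}
In particular $(V\hat f)^-$ is integrable. So
$\E[A\int_0^T\hat f\,dt]=\E\int_0^TV\hat f\,dt$, with a value in
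$(-\infty,\infty]$. Convexity of the exponential, of $\Phi$, of $\Psi$ and of
$\langle k_T,h\rangle$ now gives
\[
\frac{J^\theta(v)-J^\theta(u)}\theta\ge\E\int_0^TV\hat f\,dt
+\E[\langle p_T,\hat x_T\rangle-\langle k_T,\hat y_T\rangle]
+\langle k_0,\hat y_0\rangle .
\]
The right side is nonnegative by \eqref{ibp} and \eqref{conv}.
\end{proof}

\begin{corollary}\label{iff}
Assume \hyp1, \hyp2 and \hyp4. Let $F$ and $h$ be affine, let $f$, $\Phi$ and
$\Psi$ be convex, and let $U$ be closed. Then for every $\theta>0$ an optimal
control exists. A control $u$ is optimal if and only if $A(u)\in L^{\nu_*'}$ and
\eqref{SMP} holds. If $f-c_0|v|^2$ is convex for some $c_0>0$, the optimal
control is unique.
\end{corollary}

\begin{proof}
An affine map of bounded oscillation is constant. So $\sigma$ and $\gamma$ do
not depend on $X$, and case (b) holds. The equivalence follows from Theorems
\ref{NOC} and \ref{SOC}.

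The map $v\mapsto X^v$ is affine, so $J^\theta$ is convex. It is lower
semicontinuous on the closed convex set $\mathcal U\subset L^2$, by Lemma
\ref{stab} and Fatou's lemma. Jensen's inequality, Lemma \ref{aux}(i) and
\eqref{field} give $\log J^\theta(v)\ge c\,\E\int_0^T|v_t|^2dt-C'$, with $C'$
independent of $v$. Hence the minimum is attained. Under the last assumption,
$J^\theta$ is strictly convex where it is finite.
\end{proof}

\section{Example: investment and reinsurance (cash flow)}\label{S5}

We return to the insurer, in a variant of the cash flow model of \cite{KC}. The
control $v=(v^1,v^2)\in\R\times[0,1]$ consists of the amount invested in a risky
asset and the retained share of the claims. The wealth $x$ pays out at the rate
$c_1x$. The value of this stream, discounted at the rate $c_2$, is $y$, and a
fee $c_3y$ is charged on it. With $c_1,c_2,c_3\ge0$,
\[
\left\{
\begin{aligned}
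dx_t&=(\varrho_1v^1_t+\varrho_2v^2_t-c_1x_t-c_3y_t)dt+\sigma_0v^1_tdW_t
-v^2_t\int_0^\infty\lambda\,\tN(dt,d\lambda),\\
dy_t&=(c_2y_t-c_1x_t)dt+z_tdW_t+\int_0^\infty r_t(\lambda)\tN(dt,d\lambda),
\qquad y_T=0 .
\end{aligned}\right.
\]
Assume that $\int(e^{a\lambda}-1)^2m(d\lambda)<\infty$ for all $a>0$. Let $\Phi$
be a convex, Lipschitz, $C^1$ shortfall penalty, and take
\[
\Theta(v)=\frac12\int_0^T|v_t|^2dt+\Phi(x_T)-y_0 .
\]
Then \hyp1 and \hyp4 hold with $\rho(\lambda)=\lambda$. To check \hyp2, solve
\[
\dot P=c_3P^2+(c_1+c_2)P-c_1,\qquad P_T=0 .
\]
The solution stays in $[0,1]$ on $[0,T]$. In the perturbed system, $y-Px$ solves
a linear backward equation that does not involve $x$, and then $x$ solves a
linear forward equation. This gives \hyp2 on every horizon.

The adjoint equation is
\[
\left\{
\begin{aligned}
dp_t&=c_1(p_t-k_t)dt+q_tdW_t+\int_0^\infty\pi_t(\lambda)\tN(dt,d\lambda),
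&p_T&=A(u)\Phi'(x_T),\\
dk_t&=-(c_3p_t+c_2k_t)dt,&k_0&=-\E A(u).
\end{aligned}\right.
\]
Minimizing the Hamiltonian in Corollary \ref{iff} gives the following result, in
the notation of Remark \ref{normal}.

\begin{theorem}
For every $T>0$ and $\theta>0$, the insurer's problem has a unique optimal
control. It is the only admissible control such that $A(u)\in L^{\nu_*'}$ and
\[
u^1_t=-\varrho_1\tilde p_t-\sigma_0\tilde q_t,\qquad
u^2_t=\min\Big\{1,\Big(\int_0^\infty\lambda\tilde\pi_t(\lambda)m(d\lambda)
-\varrho_2\tilde p_t\Big)^+\Big\}\quad\text{a.e.}
\]
\end{theorem}

\section{Conclusion and remarks}\label{S6}

Under \hyp4, optimality produces an exponential moment beyond $\theta$. In the
two cases of Theorem \ref{NOC}, this moment is enough for the maximum principle,
so all hypotheses concern the data. For general Lipschitz dynamics some
hypothesis is unavoidable. Theorem \ref{two} gives one which includes bounded
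costs, and Proposition \ref{sharp}(i) shows that its exponent is the best
possible. Proposition \ref{sharp}(ii) shows that the usual square-integrable
adjoint process may fail to exist when the control cost is quadratic.

Three cases remain open. Theorem \ref{RH} allows the noise to depend on $(z,r)$
with any Lipschitz constant, but for unbounded $U$ we deduce the SMP only under
\hyp5 with $K_\sigma$ small. Next, \hyp4 excludes jump sizes that grow without
bound in the control. Finally, costs that are quadratic in the state are covered
only by the conditional Theorem \ref{two}.

\end{document}
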